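# The Order of Total Positivity of B-Spline Potential Functions, with Application to Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian potential function classifier on the line never has more decision boundaries than there are changes of label in the ordered training set. We ask how much of this property survives when the Gaussian is replaced by a B-spline with equally spaced knots. We prove that the m-fold convolution power of any log-concave density on the line is a Pólya frequency function of every order up to cm, where c > 0 is a small absolute constant. For the B-spline of degree m−1 ≥ 1 the order is at most m/2+1, so linear growth is the correct rate. The order is exactly 2 in degrees one to four and exactly 3 in degree five. With the cubic B-spline, two changes of label can produce arbitrarily many decision boundaries.

\*\*\*

Bennett, de Figueiredo and Thompson [2] proposed B-splines as potential functions for pattern classification, regarding them as intermediate between the square kernel and the Gaussian. They assessed this choice by its integrated mean square error. A classifier, however, uses only the sign of its discriminant function, and the control of sign changes is a matter of total positivity. The square kernel is totally positive of order two, and the Gaussian is totally positive of all orders. It is natural to ask where the B-splines lie between them.

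We first formulate the question and recall what is known. We then state a lower bound for convolution powers of an arbitrary log-concave density. Next we show that B-splines attain its rate, and we find the exact order in low degrees. Finally we draw the consequences for classification. The proof of the lower bound is in the Appendix.

## 1. Discriminant Functions and Decision Boundaries

Consider two pattern classes on the real line, with densities $f_1,f_2$ and prior probabilities $P_1,P_2$. The Bayes rule follows the sign of $g=P_1f_1-P_2f_2$. Given $N_j$ training samples $y^{(j)}_i$ from class $j$, a kernel $K$ and a mesh parameter $h>0$, the method of potential functions replaces $g$ by

$$\hat g(x)=\frac{P_1}{N_1}\sum_{i=1}^{N_1}K_h(x-y_i^{(1)})-\frac{P_2}{N_2}\sum_{i=1}^{N_2}K_h(x-y_i^{(2)}),\qquad K_h(x)=h^{-1}K(x/h). \tag{1}$$

Write $S(\cdot)$ for the number of sign changes of a sequence or function, zero values being discarded. We call $S(\hat g)$ the number of *decision boundaries*. The training samples are assumed distinct. When they are arranged in increasing order, the number of adjacent pairs from different classes is the number of *label changes*.

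The B-spline of degree $m-1$ is the $m$-fold convolution power of the uniform density on $[0,1]$:

$$M_m(x)=\frac1{(m-1)!}\sum_{j=0}^m(-1)^j\binom mj(x-j)_+^{m-1}. \tag{2}$$

We assume $m\ge2$ throughout. Centering and rescaling the kernel affect none of the results below.

For $K=M_m$, let $B_m(s)$ be the supremum of $S(\hat g)$ over all priors and all training sets with at most $s$ label changes. There are two problems:

(a) For which $s$ is $B_m(s)=s$, so that smoothing creates no extra boundaries?

(b) When this fails, is $B_m(s)$ at least finite?

## 2. Multiply Positive Potential Functions

An integrable function $F$ is a *Pólya frequency function of order $k$*, written $PF_k$, if

$$\det[F(x_i-y_j)]_{i,j=1}^r\ge0\qquad(r\le k,\ \ x_1<\dots<x_r,\ \ y_1<\dots<y_r). \tag{3}$$

We use three classical facts, all found in Karlin [6, Chapters 2–5].

**(P1)** Log-concave densities are $PF_2$. Both log-concavity and the class $PF_k$ are preserved by convolution.

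**(P2)** Let $F$ be bounded and $PF_k$. Let $\mu$ be an integrable function or a finite combination of point masses, with $S(\mu)\le k-1$. Then $S(F*\mu)\le S(\mu)$.

**(P3)** Let $u_1,\dots,u_r$ be $C^{r-1}$ on an open interval, with positive Wronskians $W(u_1,\dots,u_j)$ for $j=1,\dots,r$. Then $\det[u_i(x_j)]>0$ for all $x_1<\dots<x_r$ in that interval.

Put

$$D_r(x)=D_r[F](x)=\det\big[(-1)^bF^{(a+b)}(x)\big]_{a,b=0}^{r-1}. \tag{4}$$

Suppose $F$ is $C^{2k-2}$ and $D_1,\dots,D_k>0$ on an open interval $J$. Applying (P3) to the functions $y\mapsto F^{(a)}(x-y)$ gives

$$W\big(F(\cdot-y_1),\dots,F(\cdot-y_r)\big)(x)>0 \tag{5}$$

whenever $r\le k$, $y_1<\dots<y_r$ and all $x-y_j\in J$. If $J=\mathbb R$, a second application of (P3) shows that $F$ is $PF_k$.

Conversely, a $PF_k$ function has $D_k\ge0$ wherever it is smooth, as one sees by letting the points in (3) coalesce. We shall also use Sylvester's identity in the form

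$$D_{r-1}D_{r+1}=(D_r')^2-D_rD_r''. \tag{6}$$

The Gaussian is $PF_k$ for every $k$, which is the basis of Silverman's test for multimodality [13]. Schoenberg [10] showed that no compactly supported density has this property. Hall, Minnotte and Zhang [5] studied the resulting irregular behavior of mode counts for common compactly supported kernels.

Let $\kappa_m$ be the largest $k$ for which $M_m$ is $PF_k$. The total positivity of B-spline collocation matrices [3] does not determine $\kappa_m$. It requires the centers $y_j$ to lie on the lattice of knots, and training samples need not do so.

Schoenberg [11] proved that the Laplace transform of a $PF_k$ function supported on an interval of length $\ell$ has no zero with imaginary part smaller than $\pi k/\ell$ in modulus. Together with (P1), this gives $2\le\kappa_m\le2m$. We know of no better bounds in the literature.

Two other results are related to ours. The *pointwise* powers of a truncated cosine have order growing linearly with the exponent; see [11] and Khare [7]. For high convolution powers of finitely supported distributions, Odlyzko and Richmond [9] obtained order two under a condition at the ends of the support.

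## 3. Total Positivity of Convolution Powers

By (P1), convolution does not lower the order of total positivity. Our main result is that repeated convolution raises it, at a rate independent of the density. It is proved in the Appendix.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose*

(I) *$f$ is a log-concave probability density on $\mathbb R$;*

(II) *$k$ and $m$ are positive integers with $k\le cm$.*

*Then the $m$-fold convolution power $f^{*m}$ is $PF_k$.*

No smoothness or symmetry of $f$ is assumed, and (3) holds at all points, including those near the ends of the support. The value of $c$ supplied by the proof is extremely small. Low degrees are therefore treated separately in Section 4.

After exponential tilting, $D_k[f^{*m}]$ becomes a Hankel determinant of the complex weight $\phi(t)^m$, where $\phi$ is a characteristic function. The relevant range of $t$ has length of order $\sqrt{k/m}$. When $k$ is proportional to $m$, the phase of the weight can turn through an angle of order $m$ on this range. The weight therefore cannot be treated as a small perturbation of a Gaussian.

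We remove the oscillation exactly. Given a polynomial, we find a curve such that the weight, multiplied by the polynomial and by its reflection in the curve, has constant phase along the curve. Reflecting zeros in a curve is an idea of Stahl [14] and of Gonchar and Rakhmanov [4]. Changes of variable that make a weight Gaussian were used for real matrix models by Shcherbina [12] and by Bekerman, Figalli and Guionnet [1]. Here the curve is fitted to the given finite set of zeros by a fixed point argument.

## 4. The Order of a B-Spline

**Theorem 2.** *For every $m\ge2$,*

$$\max\{2,\lfloor cm\rfloor\}\ \le\ \kappa_m\ \le\ 2\Big\lceil\frac{m-1}4\Big\rceil\ \le\ \frac m2+1. \tag{7}$$

*In particular, the linear rate in Theorem 1 cannot be improved.*

*Proof.* The lower bound follows from (P1) and Theorem 1.

For a polynomial $p$ of degree less than $m$ and a non-integer $x\in(0,m)$, put

$$F_p(x)=\sum_{0\le j<x}(-1)^j\binom mj\,p(x-j).$$

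There is a unique polynomial $R$ of degree less than $m$ with $p=R(d/dx)\,x^{m-1}/(m-1)!$. By (2), $F_p=R(d/dx)M_m$ away from the integers. Moreover, $\deg R\le s$ exactly when $x^{m-1-s}$ divides $p$. Since the $m$-th difference of $p$ vanishes,

$$F_p(x)=\begin{cases}p(x),&0<x<1,\\ p(x)-m\,p(x-1),&1<x<2,\\ (-1)^{m+1}p(x-m),&m-1<x<m.\end{cases} \tag{8}$$

Let $m\ge3$, $s=2\lceil(m-1)/4\rceil$ and $e=m-1-s$. Then $s$ is even and $0\le e\le s$. For $p=x^e(x-1)^s$,

$$F_p(1+u)=u^e\big[(1+u)^eu^{s-e}-m(1-u)^s\big],$$

which is negative at some small $u_0>0$.

Now replace $p$ by $x^e\prod_{i=1}^s(x-\xi_i)$, where the $\xi_i<1$ are distinct and so close to $1$ that $F_p(1+u_0)$ remains negative. Then $F_p$ changes sign $s$ times in $(0,1)$ and is positive just to the left of $1$. Hence it takes strictly alternating signs at $s+2$ non-integer points.

In $R(d/dx)M_m$, replace $d/dx$ by a difference quotient with a sufficiently small step. We obtain a combination of $s+1$ translates of $M_m$ with at least $s+1$ sign changes. Its coefficients change sign at most $s$ times. By (P2), $M_m$ is not $PF_{s+1}$.

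Finally, $M_2$ is not $PF_3$, since otherwise $M_4=M_2*M_2$ would be. ∎

Thus $\kappa_m=2$ for $2\le m\le5$. The first increase occurs at the next degree.

**Theorem 3.** *The quintic B-spline has $\kappa_6=3$.*

*Proof.* The function $F=120M_6$ is $C^4$ on $\mathbb R$, log-concave, and symmetric about $3$. For $0\le u\le1$,

$$F(u)=u^5,\qquad F(1+u)=(1+u)^5-6u^5,$$
$$F(2+u)=26+50u+20u^2-20u^3-20u^4+10u^5.$$

Substitution in $D_3=(F'')^3+F(F''')^2+(F')^2F''''-FF''F''''-2F'F''F'''$ gives

$$D_3(u)=200u^9,$$

$$\frac{D_3(1+u)}{200}=1-9u+36u^2+300u^3+810u^4+450u^5-420u^6-180u^7+225u^8-125u^9, \tag{9}$$

$$\frac{D_3(2+u)}{1600}=136+2061u+252u^2-3000u^3+2970u^4+90u^5-420u^6+720u^7-450u^8+125u^9. \tag{10}$$

In (9), the quadratic $1-9u+36u^2$ is positive, and the remaining terms sum to at least $(1560-725)u^5$. In (10), the last five terms sum to at least $-330u^4$. So (10) is at least $136+u(2061-3000u^2+2640u^3)$. This is positive, because

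$$3000u^2-2640u^3=360u^2+2640u^2(1-u)\le1020.$$

Hence $D_3>0$ on $(0,6)$. Log-concavity gives $D_2\ge0$. At an interior zero of $D_2$ we would have $D_2'=0$, and (6) would force $D_3=0$. Thus $D_2>0$ on $(0,6)$ as well.

We now verify (3) for $r=3$. Fix $y_1<y_2<y_3$, and put $F_j=F(\cdot-y_j)$ and $b=y_1+6$. By (5), $W(F_1,F_2,F_3)>0$ where all three functions are positive. Elsewhere it vanishes, since one of its columns is zero.

On $(y_1,b)$ put $q_j=F_j/F_1$. Both $q_2$ and $q_3$ vanish for $x\le y_2$. For $y_2<x<b$,

$$q_2'=\frac{W(F_1,F_2)}{F_1^2}>0,\qquad\Big(\frac{q_3'}{q_2'}\Big)'=\frac{F_1\,W(F_1,F_2,F_3)}{W(F_1,F_2)^2}\ge0 .$$

So $q_3$ is a convex function of the nondecreasing quantity $q_2$. It follows that $\det[F_j(x_i)]\ge0$ when all $x_i\in(y_1,b)$, and by continuity when all $x_i\in[y_1,b]$. Three cases remain.

* If $x_1\le y_1$, the first row is zero.
* If $x_2\ge b$, the determinant is $F_1(x_1)$ times a minor of order two, and is nonnegative.
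* Suppose $y_1<x_1<x_2<b<x_3$. If $y_2\ge b$, the first two rows are proportional. Otherwise $F_2(b)>0$, and by $PF_2$ the third row is a nonnegative combination of $(0,F_2(b),F_3(b))$ and $(0,0,1)$. Each of these, used as third row, gives a nonnegative determinant.

Thus $F$ is $PF_3$.

By (9), $D_3$ decreases immediately to the right of $1$, although $D_3(2)>D_3(1)$. So $\log D_3$ is not concave on $(1,2)$. By (6), $D_4<0$ somewhere in that interval, and $F$ is not $PF_4$. ∎

**TABLE I. Order of total positivity of the B-spline**

| Degree $m-1$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa_m$ | 2 | 2 | 2 | 2 | 3 |

We have not determined whether $\kappa_m/m$ converges.

## 5. Application to Classification

We return to problems (a) and (b).

**Theorem 4.** *For the classifier (1) with $K=M_m$:*

(i) *$B_m(s)=s$ for $1\le s<\kappa_m$, and in particular for $1\le s\le cm-1$;*

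(ii) *$B_m(s)>s$ for $s=2\lceil(m-1)/4\rceil$, if $m\ge3$;*

(iii) *$B_m(m-2)=\infty$, if $m\ge4$.*

*Proof.* The inequality $B_m(s)\le s$ in (i) is (P2). Equality is attained by widely separated samples with alternating labels.

For the other parts we may work with arbitrary finite sums $\sum c_jM_m(x-z_j)$, whose coefficients, in the order of the $z_j$, have the stated number of sign changes. To see this, approximate the $c_j$ by rationals of the same signs and clear denominators. Replace each $z_j$ by $|c_j|$ distinct nearby samples, labeled by the sign of $c_j$. Take $h=1$ and priors proportional to the class sizes. Strict signs at finitely many points survive these changes. Part (ii) now follows from the sum constructed in the proof of Theorem 2.

For (iii), fix $\theta_1<\dots<\theta_{m-4}$ in $(m-1,m)$; there are none if $m=4$. For $0<\delta<1/2$, let $\chi_\delta$ be a function with values $\pm1$ that equals $+1$ far to the left and changes sign exactly at

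$$1-\delta,\quad 1+\delta,\quad \theta_1,\ \dots,\ \theta_{m-4}.$$

*We claim that, for small $\delta$, no nonzero $p$ of degree less than $m$ has $\chi_\delta F_p\ge0$ on $(0,m)\setminus\mathbb Z$.*

Suppose $p$ satisfies this inequality. By (8), letting $x\downarrow0$ gives $p(0)\ge0$, and letting $x\uparrow m$ gives $p(0)\le0$. Hence $p(0)=0$, and $F_p$ extends continuously across the integers. Consequently $F_p(1)\le0$ and $p(\theta_i-m)=0$ for every $i$.

If the claim failed, we could normalize such polynomials and let $\delta\to0$ along a subsequence. The limit would be a nonzero $p$ with

$$p(0)=0,\qquad p(\theta_i-m)=0,\qquad F_p\ge0\ \text{on }(0,2),\qquad F_p(1)=p(1)=0.$$

The one-sided derivatives of $F_p$ at $0$ and $1$ then give

$$p'(0)\ge0,\qquad p'(1)\le0,\qquad p'(1)-m\,p'(0)\ge0 .$$

So $p'(0)=p'(1)=0$. Thus $p$ has double zeros at $0$ and $1$, and $m-4$ further zeros in $(-1,0)$. This is impossible for a nonzero polynomial of degree less than $m$, and the claim follows.

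Fix such a $\delta$ and write $\chi=\chi_\delta$. The claim says that the vectors

$$\chi(u)\big(M_m(u),M_m'(u),\dots,M_m^{(m-1)}(u)\big),\qquad u\in(0,m)\setminus\mathbb Z,$$

lie in no closed half-space bounded by a hyperplane through the origin. They therefore generate $\mathbb R^m$ as a convex cone, and so do the vectors belonging to some finite set $U$ of values of $u$.

On a sufficiently small interval $I$ about $0$, each $M_m(x+u)$ with $u\in U$ is a polynomial in $x$. Hence every polynomial of degree less than $m$ agrees on $I$ with a nonnegative combination of the functions $\chi(u)M_m(x+u)$, $u\in U$.

Shrink $I$ so that $\chi(2-t)=\chi(3-t)=1$ for $t\in I$, and so that its length is less than $1$. For $x,t\in I$, formula (2) shows that $M_m(x+2-t)$ and $M_m(x+3-t)$ are polynomials in $x$ plus, respectively, a positive and a negative multiple of $(x-t)_+^{m-1}$.

Therefore *every* spline of degree $m-1$ on $I$ with finitely many simple knots equals, on $I$, a finite sum

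$$\sum_u c_u\,\chi(u)\,M_m(x+u),\qquad c_u\ge0 .$$

The coefficients of this sum change sign at most $m-2$ times. The spline can have arbitrarily many sign changes: take an alternating sum of narrow B-splines with disjoint supports. ∎

The experiments in [2] used the cubic B-spline. For that kernel,

$$B_4(1)=1,\qquad B_4(2)=\infty .$$

Thus one group of samples from the second class, lying between two groups from the first, can produce any number of boundaries. For the quintic B-spline, Theorem 3 gives $B_6(2)=2$.

The positive result has two further consequences, both by (P2).

First, if the Bayes discriminant has $S(g)<\kappa_m$, then $E\hat g=K_h*g$ has at most $S(g)$ sign changes, for every mesh parameter $h$.

Second, consider the product kernel $\prod_{i=1}^nM_m(x_i)$ in $\mathbb R^n$, as in [2]. Suppose the training samples have distinct $i$-th coordinates and show $s<\kappa_m$ label changes when ordered by that coordinate. On a line parallel to the $i$-th axis, the other factors merely multiply the coefficients in (1) by nonnegative numbers. The discriminant therefore changes sign at most $s$ times on every such line.

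## Appendix

### Proof of Theorem 1

Fix $\varepsilon=10^{-3}$ and $\tau=\varepsilon^3$, and let $\mathbb D$ be the open unit disc. For $\Lambda>0$, let $\mathcal W(\Lambda)$ be the class of continuous $w:\mathbb R\to\mathbb C$ with $w(0)=1$ and $w(-t)=\overline{w(t)}$ such that

$$|w(t)|\le(1+t^2/100)^{-\Lambda}\qquad(t\in\mathbb R), \tag{A-1}$$

$$w=e^{-\Lambda V}\ \text{on }(-1,1),\qquad V\ \text{analytic in }\mathbb D,\qquad |V(t)-t^2|\le\varepsilon^2\ \text{in }\mathbb D. \tag{A-2}$$

**Lemma 1.** *Let $w\in\mathcal W(\Lambda)$, and let $p$ be monic of degree $d\ge0$, with $d+1\le\tau\Lambda$ and all zeros in $|z|\le1/4$. Then there is a monic $q$ of degree $d$ such that the integrals $I_a=\int_{\mathbb R}t^a\,p\,q\,w\,dt$ satisfy*

$$I_0\ne0,\qquad|I_1|<\tfrac14|I_0| .$$

*Proof.* Let $z_1,\dots,z_d$ be the zeros of $p$.

*Step 1: the curve.* Let $\mathcal S$ be the set of analytic $\psi$ in $\mathbb D$ with $|\psi(t)-t|\le\varepsilon$. It is convex, and compact for locally uniform convergence.

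Let $\psi\in\mathcal S$. Cauchy's estimate gives $|\psi'-1|\le4\varepsilon$ on $|t|\le3/4$. By Rouché's theorem, each $u$ with $|u|\le1/2$ has exactly one preimage $\psi^{-1}(u)$ in $|t|<3/4$, and it lies within $\varepsilon$ of $u$. Define the reflected points

$$z_j^*=\psi^{-1}\big(\overline{\psi(z_j)}\big),\qquad|z_j^*|\le\tfrac14+2\varepsilon<\tfrac13 .$$

For $|z|\le1/3$ put $\psi[t,z]=(\psi(t)-\psi(z))/(t-z)$. The maximum principle gives $|\psi[t,z]-1|\le3\varepsilon$ for all $t\in\mathbb D$. Hence the principal logarithm satisfies $|\log\psi[t,z]|\le4\varepsilon$. Set

$$U_\psi(t)=V(t)+\frac1\Lambda\sum_{j=1}^d\big(\log\psi[t,z_j]+\log\psi[t,z_j^*]\big). \tag{A-3}$$

With $\eta=2\varepsilon^2$, we have $|U_\psi(t)-t^2|\le\varepsilon^2+8\tau\varepsilon\le\eta$ in $\mathbb D$.

On $|t|\le1/2$ we have $|U_\psi'-2t|\le2\eta$. So $U_\psi'$ has exactly one zero $t_0$ in that disc, and $|t_0|\le\eta$. Write

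$$U_\psi(t)-U_\psi(t_0)=(t-t_0)^2G(t),$$

with $G$ analytic in $\mathbb D$. Then

$$(t-t_0)^2(G(t)-1)=[U_\psi(t)-t^2]-[U_\psi(t_0)-t_0^2]+2t_0(t-t_0),$$

and the right side has modulus at most $6\eta$. The maximum principle gives $|G-1|\le6\eta/(1-\eta)^2\le7\eta$. Therefore

$$(T\psi)(t)=(t-t_0)\sqrt{G(t)}$$

satisfies $|T\psi(t)-t|\le15\eta\le\varepsilon$. Thus $T$ maps $\mathcal S$ into itself.

The points $z_j^*$ and $t_0$ are simple roots that depend continuously on $\psi$. Hence $T$ is continuous for locally uniform convergence, and the Schauder–Tychonoff theorem provides a fixed point $\psi$. For this $\psi$,

$$U_\psi=\psi^2+\gamma,\qquad\gamma=U_\psi(t_0),\qquad|\gamma|\le3\varepsilon^2 .$$

Take $q(t)=\prod_j(t-z_j^*)$ and put $u_j=\psi(z_j)$. Since $t-z=(\psi(t)-\psi(z))/\psi[t,z]$, definition (A-3) yields the exact identity

$$p(t)q(t)e^{-\Lambda V(t)}=e^{-\Lambda\gamma}\,e^{-\Lambda\psi(t)^2}\prod_{j=1}^d(\psi(t)-u_j)(\psi(t)-\bar u_j). \tag{A-4}$$

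*Step 2: the main term.* In $I_a$, for $a=0,1$, deform the interval $[-\frac18,\frac18]$ into the arc $t(u)=\psi^{-1}(u)$, $-\frac18\le u\le\frac18$. Join the ends of the arc to $\pm\frac18$ by segments of length at most $\varepsilon$. By (A-4), the arc contributes

$$e^{-\Lambda\gamma}\int_{-1/8}^{1/8}t(u)^a\,t'(u)\,d\nu(u),\qquad d\nu=e^{-\Lambda u^2}\prod_j|u-u_j|^2\,du . \tag{A-5}$$

Here $\nu$ is a positive measure, $|t(u)|\le\frac18+\varepsilon$, and $|t'(u)-1|\le5\varepsilon$.

Put $E=|e^{-\Lambda\gamma}|\,\nu([-\frac18,\frac18])$. By the extremal property of Legendre polynomials, the squared modulus of a monic polynomial of degree $d$ has integral at least $2\varepsilon(\varepsilon/2)^{2d}$ over $[-\varepsilon,\varepsilon]$. Since $d+1\le\tau\Lambda$,

$$E\ge e^{-4\varepsilon^2\Lambda}(\varepsilon/2)^{2d+2}\ge e^{-5\varepsilon^2\Lambda}. \tag{A-6}$$

*Step 3: the remainder.* On the two short segments, $|t^apq|\le1$ and $\operatorname{Re}V\ge1/100$. They contribute at most $2\varepsilon e^{-\Lambda/100}$ in modulus.

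For real $t$,

$$|t^apq|\le(1+|t|)^{2d+2}\le101^{d+1}(1+t^2/100)^{d+1}.$$

By (A-1), the rays $|t|\ge\frac18$ contribute at most

$$10\pi\cdot101^{d+1}\,(1+1/6400)^{d+2-\Lambda}\le32\,e^{-\Lambda/7000}.$$

The hypothesis forces $\Lambda\ge1/\tau=10^9$. By (A-6), the whole remainder is therefore at most $\varepsilon E$. Combining this with (A-5),

$$|I_0|\ge(1-6\varepsilon)E,\qquad|I_1|\le\big[(\tfrac18+\varepsilon)(1+5\varepsilon)+\varepsilon\big]E .$$

These inequalities prove the lemma. ∎

**Lemma 2.** *If $w\in\mathcal W(\Lambda)$ and $1\le r\le\tau\Lambda$, then*

$$\Delta_r(w):=\det\Big[\int_{\mathbb R}t^{a+b}w(t)\,dt\Big]_{a,b=0}^{r-1}>0 .$$

*Proof.* For $0\le\lambda\le1$ put

$$w_\lambda(t)=w(\sqrt\lambda\,t)\,e^{-(1-\lambda)\Lambda t^2}.$$

This weight satisfies (A-2) with $V_\lambda(t)=V(\sqrt\lambda\,t)+(1-\lambda)t^2$. It satisfies (A-1) because $(1+\lambda y)e^{(1-\lambda)y}\ge1+y$ for $y\ge0$. So $w_\lambda\in\mathcal W(\Lambda)$.

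By dominated convergence, the moments involved are continuous in $\lambda$. Complex conjugation multiplies the $j$-th moment by $(-1)^j$, so each $\Delta_r(w_\lambda)$ is real. It is positive at $\lambda=0$, where the weight is Gaussian. It suffices to show that it never vanishes.

We use induction, starting from $\Delta_0=1$. Suppose $d+1\le\tau\Lambda$ and $\Delta_d(w_\lambda)\ne0$ for all $\lambda$. Then there is a unique monic $p_\lambda$ of degree $d$ with

$$\int p_\lambda\,q\,w_\lambda\,dt=0\qquad\text{whenever }\deg q<d. \tag{A-7}$$

It depends continuously on $\lambda$. For every monic $q$ of degree $d$,

$$\int p_\lambda\,q\,w_\lambda\,dt=\Delta_{d+1}(w_\lambda)/\Delta_d(w_\lambda). \tag{A-8}$$

We show that all zeros of $p_\lambda$ lie in $|z|<1/4$. At $\lambda=0$ they are rescaled Hermite zeros, of modulus at most $\sqrt{(2d+1)/\Lambda}<1/4$. If the assertion failed, there would be a $\lambda$ for which all zeros lie in $|z|\le1/4$ and one of them, $z$, has $|z|=1/4$.

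Apply Lemma 1 to $p_\lambda(t)/(t-z)$. The resulting $q$ has degree $d-1$, so (A-7) reads $I_1-zI_0=0$. This gives $|z|<1/4$, a contradiction.

We may now apply Lemma 1 to $p_\lambda$ itself. By (A-8), $\Delta_{d+1}(w_\lambda)\ne0$ for every $\lambda$. ∎

**Lemma 3.** *There is an absolute constant $\rho\in(0,1)$ with the following property. If $\phi$ is the characteristic function of a log-concave density with mean $0$ and variance $1$, then $w(t)=\phi(\rho t)^m$ belongs to $\mathcal W(m\rho^2/2)$ for every $m\ge1$.*

*Proof.* Such a density is bounded by $1$, and a variable $X$ with this density satisfies $P(|X|>t)\le e^{1-t}$; see [8, Section 5].

The tail bound makes $\phi$ analytic and uniformly bounded in $|t|<1/2$. Cauchy's estimates then give absolute constants $A,t_1>0$ such that

$$|\log\phi(t)+t^2/2|\le A|t|^3\qquad(|t|<t_1).$$

For $\rho<\min\{1,t_1,\varepsilon^2/(2A)\}$, condition (A-2) holds with $V(t)=-2\rho^{-2}\log\phi(\rho t)$.

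The density is unimodal, so its total variation is at most $2$, and $|\phi(t)|\le2/|t|$ for real $t\neq0$. Since $|\phi|^2$ is a real characteristic function,

$$1-|\phi(2t)|^2\le4(1-|\phi(t)|^2).$$

For $0<|t|<4$, choose $j$ with $4\le2^j|t|<8$. Then $1-|\phi(t)|^2\ge\frac34\,4^{-j}\ge3t^2/256$. Using this bound for $|t|<4$ and the bound $2/|t|$ for $|t|\ge4$, we obtain

$$|\phi(t)|^2\le(1+t^2/100)^{-1}\qquad(t\in\mathbb R).$$

Finally, $1+\rho^2y\ge(1+y)^{\rho^2}$ for $y\ge0$, which gives (A-1). ∎

*Completion of the proof.* Put $c=\tau\rho^2/2$ and let $1\le k\le cm$. In particular, $m\ge2$.

First suppose that $f$ is the convolution of a compactly supported log-concave density with a centered Gaussian density of variance $\delta>0$. Then $F=f^{*m}$ is smooth and positive on $\mathbb R$.

For real $\sigma$, let $f_\sigma$ be the density proportional to $e^{\sigma y}f(y)$. It is log-concave. Its mean is continuous in $\sigma$ and differs from $\sigma\delta$ by a bounded amount. Given $x\in\mathbb R$, we can therefore choose $\sigma$ so that this mean equals $x/m$. Let $v$ be the variance of $f_\sigma$, and let $\phi$ be the characteristic function of its standardized version.

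The density $F_\sigma=f_\sigma^{*m}$ equals $Ce^{\sigma y}F(y)$ for some $C>0$. By Leibniz's rule and triangular row and column operations,

$$D_r[F_\sigma](x)=(Ce^{\sigma x})^rD_r[F](x).$$

Fourier inversion gives

$$(-1)^bF_\sigma^{(a+b)}(x)=\frac{(-i)^a\,i^b}{2\pi}\int_{\mathbb R}t^{a+b}\phi(\sqrt v\,t)^m\,dt .$$

The powers of $i$ cancel in the determinant. After rescaling $t$, we see that $D_r[F](x)$ is a positive multiple of $\Delta_r(w)$, where $w(t)=\phi(\rho t)^m$. By Lemmas 2 and 3, it is positive for every $r\le cm$. Since $x$ was arbitrary, the criterion following (5) shows that $F$ is $PF_k$.

Now let $f$ be any log-concave density. For small $\delta>0$, restrict $f$ to $[-1/\delta,1/\delta]$, renormalize, and convolve with the centered Gaussian of variance $\delta$. Call the result $f^{[\delta]}$. Then $f^{[\delta]}\to f$ in $L^1$, and $\|f^{[\delta]}\|_\infty\le2\|f\|_\infty$ for small $\delta$. Since $m\ge2$,

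$$\big\|(f^{[\delta]})^{*m}-f^{*m}\big\|_\infty\le2m\,\|f\|_\infty\,\|f^{[\delta]}-f\|_1\longrightarrow0 .$$

The inequalities (3) pass to the limit, so $f^{*m}$ is $PF_k$. ∎
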